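# Optimal Rates for Underdetermined Mixing Matrix Recovery From Gamma-Type Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clustering methods for blind source separation rely on sources that are often close to zero. We determine how accurately any method can then recover the mixing matrix. The model is noise free, with $m\ge2$ sensors, $n\ge m$ independent sources of bounded variance, and a matrix in uniformly general position. The characteristic functions of the sources are positive and decay like $|t|^{-\gamma}$, as for the symmetric gamma law of shape $\gamma<1$. Let $\nu=(n-m+1)\gamma$. The minimax error from $N$ samples is of order $N^{-1/\kappa}$, with logarithmic corrections allowed in certain boundary cases. Here $\kappa=\min\{2,\max\{\nu,2\nu-1\}\}$ for two sensors, and $\kappa$ is the minimum of this number and $\nu+\gamma$ for three or more. The lower bound holds even for known gamma sources, while the matching algorithm does not use the source densities. For two such gamma sources and two sensors, median-based clustering needs at least the square of the optimal sample size.**

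***Index Terms*—Blind source separation (BSS), independent component analysis (ICA), minimax estimation.**

SPARSE sources leave visible traces of the mixing matrix in the distribution of $\mathbf x=\mathbf A\mathbf s$, even when there are fewer sensors than sources. The usual way to exploit this is to cluster the samples around the columns of $\mathbf A$ [1], [2]. Theis, Puntonet, and Lang [1] replace cluster means by medians, treat large arrays through subarrays, and test the resulting methods on gamma-distributed sources. Their analysis concerns fixed points and gives no rate. We ask what accuracy is possible for such sources, and how much of it is lost by taking medians or subarrays.

The rate $N^{-1/2}$ is the standard in square ICA [3] and in the analysis of underdetermined algorithms [4], [5]. Recent lower bounds concern smooth sources [6] or noisy observations [7]. Faster rates are classical for a scalar location parameter: a pole $|u|^{\nu-1}$ with $\nu<1$ gives $N^{-1/\nu}$, and a cusp $|u|^{\nu-1}$ with $1<\nu<3/2$ gives $N^{-1/(2\nu-1)}$ [8], [9]. If at most $m-1$ sources are active at a time, $\mathbf A$ can be found from the hyperplanes spanned by its columns [10]. To our knowledge, the optimal rate for underdetermined mixtures of continuous sources with singular densities has not been determined.

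We obtain this rate (Theorem 2.5), and Table I shows that the scalar exponents do not suffice to describe it. The intuition is as follows. A sample lies near the span of $m-1$ columns when the other $n-m+1$ sources are small. This creates a pole for $\nu<1$, but only a cusp for $\nu>1$. The span of $m-2$ columns attracts fewer samples, yet it remains a pole as long as $\nu+\gamma<2$, and in one range it carries more information. Our lower bound shows that subspaces of higher codimension never improve the exponent further.

TABLE I
Exponent of the Minimax Error $N^{-1/\kappa}$ for $m\ge3$

| range of $\nu=(n-m+1)\gamma$ | $\kappa$ | feature used for recovery |
|---|---|---|
| $\nu\le1$ | $\nu$ | poles along spans of $m-1$ columns |
| $1\le\nu\le\min\{1+\gamma,3/2\}$ | $2\nu-1$ | cusps along the same spans |
| $1+\gamma\le\nu\le2-\gamma$ | $\nu+\gamma$ | poles along spans of $m-2$ columns |
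| all larger $\nu$ | $2$ | low frequencies |

## I. Limits of Matrix Recovery

Fix $2\le m\le n$ and $\gamma,\theta,M>0$. Let $\mathcal A$ be the set of $(m\times n)$-matrices with unit columns whose $(m\times m)$-minors all have modulus at least $\theta$. Call $\mathbf A$ *interior* if these inequalities are strict; we assume that such a matrix exists. We will use two consequences of the bound on the minors, both valid for columns of norm at most one.

- **(G1)** Each column has distance at least $\theta$ from the span of any $m-1$ others.
- **(G2)** There is $c_0>0$ such that, for every $\boldsymbol\eta\ne0$, at most $m-1$ columns satisfy $|\boldsymbol\eta\cdot\mathbf a_l|<c_0|\boldsymbol\eta|$.

The error $d(\mathbf A,\mathbf B)$ is $\max_l|\mathbf a_l-\mathbf b_l|$, minimized over permutations and sign changes of the columns of $\mathbf B$. It is a metric on equivalence classes.

Let $\mathcal S$ be the class of source laws with $Es^2\le M$ whose characteristic function satisfies

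$$M^{-1}(1+|t|)^{-\gamma}\le\varphi(t)\le M(1+|t|)^{-\gamma}.\tag{1}$$

We observe $N$ independent samples of $\mathbf x=\mathbf A\mathbf s$, where the sources are independent and may have different laws in $\mathcal S$. The *minimax error* is $R_N:=\inf_{\hat{\mathbf A}}\sup E\,d(\hat{\mathbf A},\mathbf A)$, with the supremum over $\mathcal A$ and the source laws.

A *scale mixture of index $\gamma$* is a law $s=\sigma g$ with independent factors, where $g$ is standard Gaussian and $\sigma>0$ has a finite second moment and a density of order $\sigma^{\gamma-1}$ on $(0,1]$. Since $\varphi(t)=Ee^{-\sigma^2t^2/2}$, it lies in $\mathcal S$ for large $M$. We assume that $\mathcal S$ contains such a law.

The symmetric gamma density, proportional to $|s|^{\gamma-1}e^{-|s|}$ with $\gamma<1$, is an example. It is the law of a Laplace variable times an independent $\mathrm{Beta}(\gamma,1-\gamma)$ variable. A Laplace variable is a Gaussian with Rayleigh scale, so $\sigma$ has density proportional to

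$$\sigma^{\gamma-1}\int_\sigma^\infty r(r-\sigma)^{-\gamma}e^{-r^2/2}\,dr,$$

and the integral is positive and continuous on $[0,1]$.

Set

$$\nu:=(n-m+1)\gamma,\qquad\mu:=\nu+\gamma,\qquad\kappa_1:=\min\{2,\max\{\nu,2\nu-1\}\}.$$

Let $\kappa:=\kappa_1$ for $m=2$ and $\kappa:=\min\{\kappa_1,\mu\}$ for $m\ge3$. The *boundary cases* are $\nu\in\{1,3/2\}$ and, for $m\ge3$, $\mu=\kappa_1$. The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $m,n,\gamma,\theta,M$ and, in lower bounds, on the chosen scale mixtures.

### A. Moving One Column

Let the sources $s_l=\sigma_lg_l$ be scale mixtures of index $\gamma$. Let $\mathbf A,\mathbf A'$ have columns of norm at most one and minors of modulus at least $\theta$. Suppose that they differ only in the first column, by a vector of length $\delta\le1/2$. We will bound the Hellinger distance, $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, between the two mixture densities.

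By joint convexity of $H^2$, we may reveal any information about the scales $\sigma_l$ and average the conditional distances. Revealing all scales is too generous when $\nu\ge1$. We will therefore keep the $n-m+1$ smallest ones hidden.

*1) Known Scales:* Let $G_\Sigma$ denote the centered Gaussian density with covariance $\Sigma$, and put

$$\tilde G_\Sigma(\mathbf z):=(\det\Sigma)^{-1/2}\exp(-0.45\,\mathbf z^\top\Sigma^{-1}\mathbf z).$$

*Lemma 1.1:* There is $\lambda_0>0$ such that $(1-\lambda)^2\Sigma\le\Sigma'\le(1+\lambda)^2\Sigma$ with $\lambda\le\lambda_0$ implies $|G_\Sigma-G_{\Sigma'}|\lesssim\lambda\tilde G_\Sigma$ and $H^2(G_\Sigma,G_{\Sigma'})\lesssim\lambda^2$.

*Proof:* We have $|\log(G_{\Sigma'}/G_\Sigma)|\le C\lambda(1+\mathbf z^\top\Sigma^{-1}\mathbf z)$, which gives the first claim for small $\lambda_0$. The second follows from $H^2(p,p')\le\int(p-p')^2/p$. ■

Let $\tau$ be the $m$th largest scale. Given all scales, the standard deviation of $\boldsymbol\eta\cdot\mathbf x$ is at least $c_0\tau|\boldsymbol\eta|$ by (G2). Replacing $\mathbf A$ by $\mathbf A'$ changes it by at most $\delta\sigma_1|\boldsymbol\eta|$. Hence, conditionally on all scales,

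$$H^2\lesssim\min\{1,(\delta\sigma_1/\tau)^2\}.\tag{2}$$

*2) Hidden Scales:* Let $S$ be the index set of the $m-1$ largest scales, and put

$$\rho:=\min\{1,\min_{i\in S}\sigma_i\},\qquad\varepsilon:=\delta\sigma_1/\rho.$$

For a small constant $t_0\in(0,1)$, let $\mathcal H$ be the event that $1\in S$ and $\tau<t_0\rho$. Define an increasing function $f$ by $f(\varepsilon):=1$ for $\varepsilon\ge1$ and otherwise by

$$f(\varepsilon):=\begin{cases}\varepsilon/\log(e/\varepsilon),&\nu=1\\ \varepsilon^2\log^2(e/\varepsilon),&\nu=3/2\\ \varepsilon^{\kappa_1},&\text{all other }\nu.\end{cases}$$

*Lemma 1.2:* Given $\mathcal H$, $S$, and $(\sigma_i)_{i\in S}$, the conditional mixture densities satisfy $H^2(p,p')\lesssim f(\varepsilon)$.

*Proof:* We may assume that $\varepsilon$ is below a small constant. The ratios $\sigma_l/(t_0\rho)$, $l\notin S$, are conditionally independent, with densities of order $t^{\gamma-1}$ on $(0,1)$. Their maximum $t:=\tau/(t_0\rho)$ thus has density of order $t^{\nu-1}$. For $\nu<1$, (2) already gives $H^2\lesssim E\min\{1,\varepsilon^2/t^2\}\lesssim\varepsilon^\nu$. So let $\nu\ge1$.

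Let $\boldsymbol\xi$ be a unit normal of the span of the $\mathbf a_i$, $i\in S$. Introduce coordinates $\mathbf z=(\mathbf w,u)$ by

$$\mathbf x=\sum_{i\in S}\sigma_iw_i\mathbf a_i+\rho'u\,\boldsymbol\xi,\qquad\rho':=t_0\rho\Big(\sum_{l\notin S}(\boldsymbol\xi\cdot\mathbf a_l)^2\Big)^{1/2}.$$

They depend only on revealed quantities, and $\rho'\asymp\rho$ by (G1). Given all scales, let $\Sigma,\Sigma'$ be the covariances of $\mathbf z$ under $\mathbf A,\mathbf A'$.

Under $\mathbf A$, the standard deviation $b$ of $u$ satisfies $ct\le b\le t$. Moreover, $w_i$ equals $g_i$ plus a combination of the $g_l$, $l\notin S$, with coefficients of modulus at most $t_0/\theta$. We can therefore fix $t_0$ so that

$$0.99\,D\le\Sigma\le1.01\,D,\qquad D:=\operatorname{diag}(\mathbf I_{m-1},b^2).\tag{3}$$

With conditional probability at least $c$, all hidden scales exceed $0.99\,t_0\rho$, and then $b\ge0.99$. By (3), $p(\mathbf z)\gtrsim e^{-0.6|\mathbf z|^2}$. If $\nu=1$ and $|u|<1$, integration over $t\ge|u|$ also gives $p(\mathbf z)\gtrsim e^{-0.6|\mathbf w|^2}\int_{|u|}^1dt/t$. Thus

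$$p(\mathbf z)\gtrsim\ell(u)e^{-0.6|\mathbf z|^2},\tag{4}$$

where $\ell(u):=1+\log_+(1/|u|)$ for $\nu=1$, and $\ell:=1$ for $\nu>1$.

Passing to $\mathbf A'$ adds to $\mathbf z$ the variable $g_1$ times a vector of length $O(\varepsilon)$. Put $v:=\max\{t,\varepsilon\}$. Both $\Gamma=\Sigma$ and $\Gamma=\Sigma'$ then satisfy

$$\Gamma\le1.05\,\mathbf I,\qquad\Gamma_{uu}\lesssim v^2,\qquad\det\Gamma\gtrsim t^2.$$

For the last bound, the Cauchy–Binet formula shows that the covariance of $\mathbf x$ has determinant at least $\theta^2\tau^2\prod_{i\in S}\sigma_i^2$, while the change of coordinates has determinant of modulus at most $\rho'\prod_{i\in S}\sigma_i$.

Since $0.6|\mathbf z|^2\le0.63\,\mathbf z^\top\Gamma^{-1}\mathbf z$, (4) yields

$$\int\frac{\tilde G_\Gamma^2}{p}\lesssim\frac1{\det\Gamma}\int\frac{e^{-0.27\,\mathbf z^\top\Gamma^{-1}\mathbf z}}{\ell(u)}\,d\mathbf z\lesssim\frac1t\,E\frac1{\ell(U)}\lesssim\frac1{t\,\ell(v)}.$$

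Here $U$ is a centered Gaussian variable of variance $O(v^2)$, and the last step follows by splitting at $|U|=\sqrt v$.

If $\varepsilon/t$ is below a small constant, Lemma 1.1 applies with $\lambda=C\varepsilon/t$. Otherwise we use $|G_\Sigma-G_{\Sigma'}|\lesssim\tilde G_\Sigma+\tilde G_{\Sigma'}$. In both cases,

$$\|G_\Sigma-G_{\Sigma'}\|_{L^2(1/p)}\lesssim\min\{1,\varepsilon/t\}\,(t\,\ell(v))^{-1/2}.$$

We average over the hidden scales by Minkowski's inequality and obtain

$$H(p,p')\le\|p-p'\|_{L^2(1/p)}\lesssim\int_0^1\frac{t^{\nu-3/2}\min\{1,\varepsilon/t\}}{\sqrt{\ell(\max\{t,\varepsilon\})}}\,dt\lesssim\sqrt{f(\varepsilon)}.\quad■$$

*3) Averaging the Revealed Scales:* The exponent $\mu$ enters because $\rho$ may itself be small.

*Lemma 1.3:* Outside the boundary cases, the unconditional mixture densities satisfy $H^2\lesssim\delta^\kappa$. For $\nu=1$, they satisfy $H^2\lesssim\delta/\log(1/\delta)$, and in the other boundary cases $H^2\lesssim\delta^\kappa\log^3(1/\delta)$.

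*Proof:* On $\mathcal H$, reveal the data of Lemma 1.2. Off $\mathcal H$, reveal all scales. If $1\notin S$, then $\sigma_1\le\tau$, and (2) gives $O(\delta^2)$. If $1\in S$ and $\tau\ge t_0\rho$, it gives $O(f(\varepsilon))$. Hence

$$H^2\lesssim\delta^2+E[f(\varepsilon);\,1\in S].$$

On $\{1\in S\}$, write $\varepsilon=\delta y\max\{1,\sigma_1\}$ with $y:=\min\{1,\sigma_1\}/\rho\ge1$. The form of $f$ implies $f(\varepsilon)\lesssim\max\{1,\sigma_1\}^2f(\delta y)$.

For $m=2$, we have $y=1$, so $H^2\lesssim f(\delta)$. For $m\ge3$, the event $y>2^j$ with $j\ge0$ requires $n-m+2$ scales other than $\sigma_1$ to lie below $2^{-j}$. Its probability given $\sigma_1$ is $O(2^{-j\mu})$. As $E\sigma_1^2<\infty$,

$$H^2\lesssim\sum_{j\ge0}2^{-j\mu}f(2^{j+1}\delta).$$

This sum is $O(f(\delta))$ for $\mu>\kappa_1$, $O(\delta^\mu)$ for $\mu<\kappa_1$, and $O(f(\delta)\log(1/\delta))$ for $\mu=\kappa_1$. ■

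### B. The Lower Bound

Let $r_N:=N^{-1/\kappa}$ outside the boundary cases, $r_N:=(\log N)/N$ for $\nu=1$, and $r_N:=(N\log^3N)^{-1/\kappa}$ in the other boundary cases.

*Theorem 1.4:* Let $\mathbf A\in\mathcal A$ be interior, and let the sources be scale mixtures of index $\gamma$ with known laws. For large $N$, there is $\mathbf A'\in\mathcal A$, differing from $\mathbf A$ only in the first column, such that every estimator has expected error at least $cr_N$ at one of the two matrices.

*Proof:* Move $\mathbf a_1$ on the unit sphere by a distance $\delta$ equal to a small constant times $r_N$. For large $N$, we have $\mathbf A'\in\mathcal A$ and $d(\mathbf A,\mathbf A')=\delta$. Lemma 1.3 gives $NH^2\le1/4$, so the laws of the two samples have total variation distance at most $1/2$. By the triangle inequality, the two expected errors sum to at least $\delta/2$. ■

## II. Recovery at the Optimal Rate

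The sources now have arbitrary unknown laws in $\mathcal S$ and need not be scale mixtures. Write $\Phi(\boldsymbol\omega)=\prod_l\varphi_l(\boldsymbol\omega\cdot\mathbf a_l)$ for the characteristic function of $\mathbf x$. The concentration inequalities used below can be found in [11].

### A. A Pilot Estimate

Let $\Phi_N(\boldsymbol\omega)$ be the sample mean of $\cos(\boldsymbol\omega\cdot\mathbf x)$, and let $\|\cdot\|_R$ be the supremum norm on $|\boldsymbol\omega|\le R$. From a countable dense family of models, choose one whose characteristic function minimizes the distance to $\Phi_N$ up to $1/N$. Denote its matrix by $\mathbf B_0$. The analysis of this step uses the classical difference method [12].

*Lemma 2.1:* For a suitable constant $R$, we have $E\,d(\mathbf B_0,\mathbf A)\lesssim N^{-1/2}$. For each fixed $a>0$, the probability of $d(\mathbf B_0,\mathbf A)>a$ is exponentially small in $N$, uniformly over the models.

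*Proof:* We first show that any two models satisfy $d(\mathbf A,\mathbf B)\lesssim\|\Phi-\Phi'\|_R$. Let $\delta$ be the largest distance of a column of $\mathbf A$ from the nearest line $\mathbb R\mathbf b_i$, say attained by $\mathbf a_1$ and $\mathbf b_1$. We may assume $\delta>0$. By (G1), $d(\mathbf A,\mathbf B)\lesssim\delta$, and $\mathbf a_1$ has distance at least $\theta/2$ from the lines through $\mathbf a_2,\dots,\mathbf a_n,\mathbf b_2,\dots,\mathbf b_n$.

Fix $T\ge1$ and put $k:=\lceil1/\delta\rceil$. For each of these $2n-2$ lines, choose an orthogonal vector $\mathbf v$ with $\mathbf v\cdot\mathbf a_1=T$ and $|\mathbf v|\le2T/\theta$. Also choose $\mathbf v_0\perp\mathbf b_1$ with $\mathbf v_0\cdot\mathbf a_1=T/k$ and $|\mathbf v_0|\le T$.

Taking differences along all these vectors removes every term of $\log\Phi-\log\Phi'$ except $\log\varphi_1(\boldsymbol\omega\cdot\mathbf a_1)$. Sum the result over $\boldsymbol\omega=(iT/k)\mathbf a_1$, $0\le i<k$. This gives the $(2n-1)$th difference of $\log\varphi_1$ at zero with step $T$. By (1) and $\varphi_1(0)=1$, its modulus is $\gamma\log T+O(1)$.

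Fix $T$ so that this modulus is at least one, and put $R:=T(2+4n/\theta)$. Both characteristic functions are bounded below on the ball of radius $R$. Hence $1\lesssim k\|\Phi-\Phi'\|_R$, which proves the claim.

It follows that $d(\mathbf B_0,\mathbf A)\lesssim\|\Phi_N-\Phi\|_R+1/N$. Symmetrization and the contraction inequality bound the mean of this norm by $CR(E|\mathbf x|^2/N)^{1/2}$. The bounded differences inequality gives the tail estimate. ■

This settles the case $\kappa=2$. From now on, let $\kappa<2$.

### B. Scoring Subspaces

Put $q:=1$ if $\kappa=\kappa_1$, and $q:=2$ otherwise. In the second case, $m\ge3$ and $\kappa=\mu<\min\{2,2\nu-1\}$, which forces $\gamma<1/2$. Let $\beta:=(n-m+q)\gamma$. Define $I(h):=h^\kappa$, except that $I(h):=h/\log(e/h)$ for $\nu=1$.

For a $q$-dimensional subspace $W$ and $0<h\le1$, define the bounded *score*

$$T_h(W,\mathbf x):=\int_{\boldsymbol\eta\in W,\ 1\le|\boldsymbol\eta|\le2}\cos(\boldsymbol\eta\cdot\mathbf x/h)\,d\boldsymbol\eta.$$

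Its kernel has no low frequencies, which suppresses the smooth background around a cusp. Let $\varrho_l$ be the distance of $\mathbf a_l$ from $W^\perp$, and let $\varrho(W)$ be the $(m-q)$th smallest of these distances.

*Lemma 2.2:* There is $c_1>0$ such that the following hold.

1. If $\varrho(W)\le h$, then $ET_h\ge c_1h^\beta$.
2. If $\varrho(W)>0$, then $ET_h\lesssim h^\beta(h/\varrho(W))^\gamma$.
3. For every $W$, $ET_h^2\lesssim h^{2\beta}/I(h)$.

*Proof:* The mean $ET_h$ is the integral of $\Phi(\boldsymbol\eta/h)$ over the annulus, and (1) gives

$$\Phi(\boldsymbol\eta/h)\asymp\prod_l(1+|\boldsymbol\eta\cdot\mathbf a_l|/h)^{-\gamma}.$$

If $\varrho(W)\le h$, then $m-q$ factors are bounded below, and each of the others is at least $(h/3)^\gamma$. This proves 1.

The function $T_h^2$ is the Fourier transform, at $\mathbf x/h$, of the convolution of the annulus indicator with itself. Hence $ET_h^2\lesssim\int_{\boldsymbol\eta\in W,\,|\boldsymbol\eta|\le4}\Phi(\boldsymbol\eta/h)\,d\boldsymbol\eta$. By (G2), for each $\boldsymbol\eta$ there are $n-m+1$ factors whose product is $O((1+|\boldsymbol\eta|/h)^{-\nu})$.

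Let $q=1$. One of the remaining $m-1$ columns has $\varrho_l\ge\varrho(W)$, which proves 2. For 3, the integral $\int_0^4(1+t/h)^{-\nu}dt$ has order $h^\nu$, $h\log(e/h)$, or $h$, according as $\nu<1$, $\nu=1$, or $\nu>1$.

Let $q=2$. At most $m-2$ columns have $\varrho_l<c_0$. Indeed, if $m-1$ columns did, a vector in $W$ orthogonal to one further column would violate (G2). The remaining $m-1$ columns therefore include distinct $\mathbf a_i,\mathbf a_j$ with $\varrho_i\ge c_0$ and $\varrho_j\ge\varrho(W)$. On the annulus,

$$\Phi(\boldsymbol\eta/h)\lesssim h^{\nu+2\gamma}\sum_{(i,j)}|\boldsymbol\eta\cdot\mathbf a_i|^{-\gamma}|\boldsymbol\eta\cdot\mathbf a_j|^{-\gamma},$$

where the sum runs over all such pairs. Since $2\gamma<1$, the Cauchy–Schwarz inequality bounds the integral of each term by $C(\varrho_i\varrho_j)^{-\gamma}$. This proves 2. Similarly,

$$\Phi(\boldsymbol\eta/h)\lesssim h^\mu\sum_{i:\,\varrho_i\ge c_0}|\boldsymbol\eta|^{-\nu}|\boldsymbol\eta\cdot\mathbf a_i|^{-\gamma}.$$

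The integral of the sum over the disk is bounded because $\gamma<1$ and $\mu<2$. This proves 3. ■

For $\mathbf B\in\mathcal A$ and a set $S$ of $m-q$ indices, let $W_S(\mathbf B)$ be the orthogonal complement of the columns $\mathbf b_i$, $i\in S$.

*Lemma 2.3:* If $\delta:=d(\mathbf A,\mathbf B)\le\theta/2$, then $\theta\delta/(2m)\le\max_S\varrho(W_S(\mathbf B))\le\delta$.

*Proof:* Arrange signs and labels so that $|\mathbf a_l-\mathbf b_l|\le\delta$, with equality for $l=1$. The upper bound is immediate.

Expand $\mathbf a_1=\sum_{i\le m}\alpha_i\mathbf b_i$. The distance of $\mathbf a_1$ from $\mathbb R\mathbf b_1$ is at least $\delta/2$, so $|\alpha_i|\ge\delta/(2m)$ for some $i\ge2$. Choose $S\subset\{1,\dots,m\}\setminus\{i\}$ with $1\in S$. By (G1), $\varrho_1\ge\theta\delta/(2m)$, and $\varrho_l\ge\theta-\delta$ for $l\notin S$. Thus at most $m-q-1$ distances are below $\theta\delta/(2m)$. ■

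### C. Refining the Pilot

We use successive local tests, an idea of Le Cam [13]. Fix a large constant $L$, put $h_0:=\theta/(8L+2)$ and $h_j:=2^{-j}h_0$, and let $\mathcal N_j$ be a maximal $h_j$-separated subset of $(\mathcal A,d)$. Define

$$Q_j(\mathbf B):=\min_S\frac1N\sum_{t=1}^NT_{h_j}(W_S(\mathbf B),\mathbf x(t)).$$

*Algorithm (subspace refinement):* Start from $\mathbf B_0$. For $j\ge1$, let $\mathbf B_j$ maximize $Q_j$ over those $\mathbf B\in\mathcal N_j$ with $d(\mathbf B,\mathbf B_{j-1})\le(2L+1)h_j$. Return the limit $\hat{\mathbf A}$.

The limit exists because the step lengths are summable. By a volume comparison, a ball of radius $O(h_j)$ contains a bounded number of points of $\mathcal N_j$. Each step thus evaluates a bounded number of sample means.

*Theorem 2.4:* Let $\kappa<2$. Uniformly over $\mathcal A$ and $\mathcal S$, the expected error of $\hat{\mathbf A}$ is $O(N^{-1/\kappa})$ for $\nu\ne1$ and $O((\log N)/N)$ for $\nu=1$.

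*Proof:* Write $h=h_j$. By Lemmas 2.2 and 2.3, we can fix $L$ with the following property: if $Lh<d(\mathbf B,\mathbf A)\le\theta/2$, then some $W_S(\mathbf B)$ has mean score at most $c_1h^\beta/4$.

Let $\mathcal E_0$ be the event $d(\mathbf B_0,\mathbf A)\le Lh_0$. For $j\ge1$, let $\mathcal E_j$ be the event that every empirical score is within $c_1h^\beta/4$ of its mean, for all $S$ and all $\mathbf B\in\mathcal N_j$ with $d(\mathbf B,\mathbf A)\le(4L+1)h$. These matrices form a nonrandom set of bounded size. Since $I(h)\le h^\beta$, Bernstein's inequality and Lemma 2.2 give

$$P(\mathcal E_j^c)\le Ce^{-cNI(h_j)}.$$

Suppose that $d(\mathbf B_{j-1},\mathbf A)\le Lh_{j-1}$ and that $\mathcal E_j$ holds. All candidates in step $j$ lie within $(4L+1)h$ of $\mathbf A$. One of them lies within $h$ and has $Q_j\ge3c_1h^\beta/4$. Any candidate farther than $Lh$ has $Q_j\le c_1h^\beta/2$. Hence $d(\mathbf B_j,\mathbf A)\le Lh_j$.

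Consequently, if $\mathcal E_0,\dots,\mathcal E_{j-1}$ hold, summing the later step lengths gives $d(\hat{\mathbf A},\mathbf A)\le(6L+2)h_j$. Let $J$ be the first index with $NI(h_J)\le1$. Then

$$E\,d(\hat{\mathbf A},\mathbf A)\lesssim h_J+P(\mathcal E_0^c)+\sum_{1\le j<J}h_je^{-cNI(h_j)}\lesssim h_J,$$

by Lemma 2.1 and $I(2h)\ge2^\kappa I(h)$. Finally, $h_J$ has the stated order. ■

The proof also permits stopping at any step from $J=O(\log N)$ on. Together, Theorem 1.4, Lemma 2.1, and Theorem 2.4 give our main result.

*Theorem 2.5:* Assume that $\mathcal A$ contains an interior matrix and that $\mathcal S$ contains a scale mixture of index $\gamma$. As $N\to\infty$,

$$R_N\asymp N^{-1/\kappa}$$

outside the boundary cases, and $R_N\asymp(\log N)/N$ for $\nu=1$. In the remaining boundary cases,

$$(N\log^3N)^{-1/\kappa}\lesssim R_N\lesssim N^{-1/\kappa}.$$

The exact logarithmic factors in these last cases are left open.

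## III. Examples

We now compare the optimal rates with the two devices of [1]. The first is the median. For $m=n=2$, call a pair of directions an *empirical median pair* if each of them splits the sample angles in its receptive field into two parts whose sizes differ by at most one. The receptive field consists of the angles, modulo $\pi$, that are closer to that direction than to the other. This is the sample version of the convergence condition in [1].

*Proposition 3.1:* Let $m=n=2$, and let both sources have the symmetric gamma law of shape $\gamma<1$. The probability that some empirical median pair lies within $aN^{-1/(2\gamma)}$ of $\mathbf A$ has upper limit $O(a^{\gamma/2})$ as $N\to\infty$.

*Proof:* The true receptive field of $\mathbf a_1$ is $\{|s_2|<|s_1|\}$. Its two halves are distinguished by the sign of $s_1s_2$, and each has probability $1/4$. The difference $D_N$ of their sample counts, divided by $\sqrt N$, therefore tends to a Gaussian of variance $1/2$.

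Put $\delta:=aN^{-1/(2\gamma)}$. Let $Y$ count the sample angles within $2\delta$ of $\mathbf a_1$ or of either border of its field. The first event implies $|s_2|\lesssim\delta|s_1|$ and has probability $O(\delta^\gamma)$. The second implies $|s_2/s_1|=1+O(\delta)$ and has probability $O(\delta)$. Thus $EY\lesssim a^\gamma\sqrt N$.

An empirical median pair within $\delta$ of $\mathbf A$ forces $|D_N|\le1+2Y$. The claim follows from Markov's inequality at $Y=a^{\gamma/2}\sqrt N$ and the central limit theorem. ■

Accuracy $\delta$ therefore costs the median at least of order $\delta^{-2\gamma}$ samples, whereas subspace refinement needs only $O(\delta^{-\gamma})$.

The second device is the reduction to subarrays in [1, Sec. I-C]. It estimates each block of rows from the corresponding sensors, and afterwards only rescales and permutes columns.

*Corollary 3.2:* Let $\mathbf A$ be interior, and let the sources be scale mixtures of index $\gamma$. Let $V$ be a set of $m'\ge2$ sensors whose rows have no vanishing $(m'\times m')$-minor. Suppose that an estimator computes these rows, up to scaling and permutation of columns, from the sensors in $V$ alone. Then its worst-case error near $\mathbf A$ is at least of order $r_N$ with $m$ replaced by $m'$, where the constant may depend on $\mathbf A$.

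*Proof:* Rotate the part of $\mathbf a_1$ in $V$ by a small angle $\delta$. Lemma 1.3 applies to the two submatrices, whose normalized versions have distance of order $\delta$. Restricting to $V$ and normalizing increases errors by at most a constant factor, so the proof of Theorem 1.4 carries over. ■

For symmetric gamma sources of shape $1/2$, the optimal error of a $(2\times2)$-mixture is $N^{-2}$, while the median achieves at best $N^{-1}$. For a $(2\times3)$-mixture, the optimal error is $(\log N)/N$. A $(3\times3)$-mixture again allows $N^{-2}$, but reducing it to pairs of sensors limits the accuracy to $(\log N)/N$, whatever algorithm is run on the pairs.

The gamma density is not written out in [1]. If the density proportional to $e^{-|s|^{1/2}}$ is meant instead, Theorem 2.5 still applies: the stable-law representation in [14] shows that it is a scale mixture of index $3/2$. The rate $N^{-1/2}$ is then optimal for every underdetermined mixture, and optimal up to logarithms for square ones.

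Finally, take $\gamma=0.1$ and $n=m+15$, so that $\nu=1.6$. With two sensors, no method improves on $N^{-1/2}$. With three or more, the spans of $m-2$ columns give the optimal error $N^{-1/1.7}$, although the number of excess sources is unchanged.

## References

[1] F. J. Theis, C. G. Puntonet, and E. W. Lang, "Median-based clustering for underdetermined blind signal processing," *IEEE Signal Process. Lett.*, vol. 13, no. 2, pp. 96–99, 2006.

[2] P. Bofill and M. Zibulevsky, "Underdetermined blind source separation using sparse representations," *Signal Process.*, vol. 81, pp. 2353–2362, 2001.

[3] A. Chen and P. J. Bickel, "Efficient independent component analysis," *Ann. Statist.*, vol. 34, pp. 2825–2855, 2006.

[4] N. Goyal, S. Vempala, and Y. Xiao, "Fourier PCA and robust tensor decomposition," in *Proc. STOC*, 2014, pp. 584–593.

[5] A. Anandkumar, R. Ge, and M. Janzamin, "Sample complexity analysis for learning overcomplete latent variable models through tensor methods," arXiv:1408.0553, 2014.

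[6] W. Xiao, Y. Fang, H. Chen, S. Jia, V. D. Calhoun, and Y. Bi, "Identifiable but hard to estimate: Rotation in equally spaced overcomplete ICA," arXiv:2611.11852, 2026.

[7] "Separation-dependent inverse stability and minimax calibration of Bernoulli–Gaussian dictionaries," arXiv:2612.26997, 2026.

[8] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. New York: Springer, 1981.

[9] B. L. S. Prakasa Rao, "Estimation of the location of the cusp of a continuous density," *Ann. Math. Statist.*, vol. 39, pp. 76–87, 1968.

[10] P. Georgiev, F. Theis, and A. Cichocki, "Sparse component analysis and blind source separation of underdetermined mixtures," *IEEE Trans. Neural Netw.*, vol. 16, no. 4, pp. 992–996, 2005.

[11] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford, U.K.: Oxford Univ. Press, 2013.

[12] A. M. Kagan, Yu. V. Linnik, and C. R. Rao, *Characterization Problems in Mathematical Statistics*. New York: Wiley, 1973.

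[13] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, vol. 1, pp. 38–53, 1973.

[14] M. West, "On scale mixtures of normal distributions," *Biometrika*, vol. 74, pp. 646–648, 1987.
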